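# Inexact Deflation for the Linear Response Eigenvalue Problem: The Exact Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai and Li showed that the eigenvalues of the linear response problem can be found one after another, by minimizing the Thouless functional subject to biorthogonality against the exact preceding eigenvectors. We determine what remains of this principle when the preceding vectors are themselves approximate minimizers, assuming that both coefficient matrices are positive definite. The first result is a necessary and sufficient system of inequalities for the minima and errors that can occur. The second is the best constant $C_k$ by which the sum of $k$ computed values can exceed the true sum when each minimization has relative error at most $\epsilon$. As $k\to\infty$, it tends to $(1+\epsilon)/(1-\epsilon)$ for $\epsilon<1$, grows like $\log_2k$ for $\epsilon=1$, and has order $k^{\log_2(1+\epsilon)-1}$ for $\epsilon>1$. For the symmetric eigenvalue problem the constant is $1+\epsilon$. A final structure-preserving projection changes neither the threshold $\epsilon=1$ nor the first-order term in $\epsilon$. We also find the best constant for the $k$th value alone and, for $\epsilon\le1$, its exact worst case for every given spectrum.

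**2020 Mathematics Subject Classification.** Primary 65F15. Secondary 15A18, 15A42.

**Key words and phrases.** linear response, deflation, minimization principle, interlacing, error accumulation.

## 1 Introduction

Let $K$ and $M$ be real symmetric positive definite matrices of order $n$. The *linear response (LR) eigenvalue problem* is

$$\begin{pmatrix}0&K\\ M&0\end{pmatrix}\begin{pmatrix}y\\ x\end{pmatrix}=\lambda\begin{pmatrix}y\\ x\end{pmatrix}.\tag{1.1}$$

Its eigenvalues are $\pm\lambda_i$, where $0<\lambda_1\le\dots\le\lambda_n$ and the $\lambda_i^2$ are the eigenvalues of $KM$. We call the $\lambda_i$ the *eigenvalues of the pair* $\{K,M\}$. They are the excitation energies in the random phase approximation, and applications may require hundreds or thousands of the smallest ones [7].

By results of Thouless [13] and Tsiper [14], $\lambda_1$ is the minimum of

$$\rho(x,y)=\frac{x^{\mathrm T}Kx+y^{\mathrm T}My}{2|x^{\mathrm T}y|},\qquad x^{\mathrm T}y\ne0 .$$

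Bai and Li [1, Theorem 3.2] proved the subspace version

$$\sum_{i=1}^k\lambda_i=\frac12\min_{U^{\mathrm T}V=I_k}\operatorname{trace}(U^{\mathrm T}KU+V^{\mathrm T}MV).\tag{1.2}$$

Their deflation theorem [1, Theorem 3.6] shows that this minimum can be reached one column at a time. Among vectors biorthogonal to the first $j-1$ eigenvectors, the minimum of $\rho$ is $\lambda_j$.

That theorem assumes exact eigenvectors, whereas a computation deflates approximate ones. We ask how far the assumption can be relaxed.

Call $(x_1,y_1),\dots,(x_k,y_k)$ a *deflation sequence* if $X_k=(x_1,\dots,x_k)$ and $Y_k=(y_1,\dots,y_k)$ satisfy $X_k^{\mathrm T}Y_k=I_k$. Its *values*, *minima* and *errors* are

$$\rho_j=\rho(x_j,y_j),\qquad m_j=\min_{x^{\mathrm T}Y_{j-1}=0,\ y^{\mathrm T}X_{j-1}=0}\rho(x,y),\qquad \delta_j=\rho_j-m_j\ge0.\tag{1.3}$$

The sequence is *$\epsilon$-accurate* if $\rho_j\le(1+\epsilon)m_j$ for all $j$. Thus every step solves the problem handed to it with relative error at most $\epsilon$.

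Our contributions are as follows.

1. For any given $\{K,M\}$, we characterize all minima and errors that a deflation sequence can have (Theorem 3.1). The conditions involve only the $\lambda_i$ and need no gap assumption.

2. We prove that every $\epsilon$-accurate sequence satisfies

$$\sum_{j=1}^k\rho_j\le C_k\sum_{i=1}^k\lambda_i,\qquad C_k=\frac{\sum_{j=1}^{k}(1+\epsilon)^{-\lceil\log_2j\rceil}}{\sum_{j=k+1}^{2k}(1+\epsilon)^{-\lceil\log_2j\rceil}},\tag{1.4}$$

   and we construct an example with equality for every $k$ and every $\epsilon>0$ (Theorem 3.2). The constants are bounded in $k$ if and only if $\epsilon<1$. The same threshold holds after a final projection onto the computed subspaces (Theorem 3.6).

3. We find the best constant in a bound for $\rho_k/\lambda_k$ (Theorem 3.5). For $\epsilon\le1$ we find the largest possible $\rho_k$ for each spectrum (Theorem 3.4). When $\lambda_i=i$, $n\ge2k$ and $k$ is large, the relative error can reach $\sqrt\epsilon$.

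For symmetric matrices, Jambulapati et al. [6, Theorem 1] showed that deflation loses nothing in the corresponding trace approximation, and Lin, Lu and Bai [8] studied the backward stability of explicit deflation. For the LR problem, Zhang, Xue and Li [15] and Teng and Zhong [11] bound the errors of Ritz values by distances to exact deflating subspaces. They treat a single projection. The recent solver of Li, Wang and Zhang [7] uses biorthogonal deflation, and the principle behind it [7, Theorem 2.9] again concerns exact invariant subspaces. In the related setting of symplectic eigenvalues, Eisert et al. [4] characterized the values attainable on a complete basis, with no reference to the successive minima. To our knowledge, the accumulation of errors in (1.3) has not been determined before.

Section 2 analyzes a single deflation step. Section 3 contains the main results, and section 4 gives concluding remarks. Three longer proofs are in appendix A.

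Throughout, $K$ and $M$ are positive definite, $1\le k\le n$, $\epsilon>0$, and $\gamma=1+\epsilon$. We write $u_+=\max\{u,0\}$ and $[r]=\{1,\dots,r\}$, which is empty for $r\le0$. We set $\lambda_i=\infty$ for $i>n$. The vector $e_j$ is the $j$th coordinate vector. Theorem numbers in [1] refer to the version of January 28, 2012.

## 2 Basic theory of deflation

### 2.1 Deflated pairs

For nonsingular $Z$, the substitution $x=Z\hat x$, $y=Z^{-\mathrm T}\hat y$ takes $\{K,M\}$ to $\{Z^{\mathrm T}KZ,\,Z^{-1}MZ^{-\mathrm T}\}$. It preserves the eigenvalues, the product $x^{\mathrm T}y$, and $\rho$. By [1, Theorem 2.3], some $Z$ turns both matrices into $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The attainable data (1.3) therefore depend only on the eigenvalues.

Let $X,Y\in\mathbb R^{n\times\ell}$ satisfy $X^{\mathrm T}Y=I_\ell$, where $\ell<n$. Choose a basis matrix $X_c$ of $\operatorname{span}(Y)^\perp$. Then $(X,X_c)$ is nonsingular, and its inverse transpose has the form $(Y,Y_c)$. We call

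$$\{X^{\mathrm T}KX,\ Y^{\mathrm T}MY\}\quad\text{and}\quad\{X_c^{\mathrm T}KX_c,\ Y_c^{\mathrm T}MY_c\}$$

the *projected pair* and the *deflated pair*. Both are structure-preserving projections in the sense of [1]. The eigenvalues of the deflated pair do not depend on the choice of $X_c$.

The substitution $x=X_c\hat x$, $y=Y_c\hat y$ identifies continuations of a deflation sequence with deflation sequences of the deflated pair. In particular, $m_j$ is the smallest eigenvalue of the pair left after $j-1$ steps.

We often use the following identity for ascending lists of nonnegative numbers of equal length:

$$\sum_i(a_i-b_i)_+=\int_0^\infty\big(\#\{i:b_i\le h\}-\#\{i:a_i\le h\}\big)_+\,dh.\tag{2.1}$$

It holds because the integrand counts the indices with $b_i\le h<a_i$.

### 2.2 One deflation step

The two lemmas below use classical ideas. The interlacing (2.2) is [1, (3.21)]; see [3] for its symplectic form. A trace norm argument for the trace principle appears in [4, Lemma 1]. The singular values attainable by a perturbation of given rank were found by Thompson [12]. We also need the norm of the perturbation, so we give a direct construction.

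**Lemma 2.1.** *Let $X^{\mathrm T}Y=I_\ell$ with $1\le\ell<n$. Let $\nu_i$ and $\mu_i$ be the eigenvalues of the projected and deflated pairs, in ascending order. Then*

$$\lambda_i\le\mu_i\le\lambda_{i+2\ell}\qquad(1\le i\le n-\ell),\tag{2.2}$$

$$\sum_{i=1}^\ell\lambda_i+\sum_{i=1}^{n-\ell}|\mu_i-\lambda_{\ell+i}|\le\sum_{i=1}^\ell\nu_i\le\frac12\operatorname{trace}(X^{\mathrm T}KX+Y^{\mathrm T}MY).\tag{2.3}$$

*Proof.* Since $XY^{\mathrm T}+X_cY_c^{\mathrm T}=I_n$, we have $T=T_1+T_2$, where

$$T=K^{1/2}M^{1/2},\qquad T_1=K^{1/2}XY^{\mathrm T}M^{1/2},\qquad T_2=K^{1/2}X_cY_c^{\mathrm T}M^{1/2}.$$

The nonzero singular values of these matrices are the $\lambda_i$, the $\nu_i$ and the $\mu_i$, respectively. As $T_1$ has rank $\ell$, Weyl's inequalities give (2.2).

Mirsky's theorem [10] (see also [2]) states that the $\ell_1$ distance between the ordered singular values of two matrices is at most the trace norm of their difference. Applied to $T$ and $T_2$, it gives the first inequality in (2.3). The second is (1.2) for the projected pair. □

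**Lemma 2.2.** *Let $n\ge2$. Suppose that $\mu_1\le\dots\le\mu_{n-1}$ satisfy $\lambda_i\le\mu_i\le\lambda_{i+2}$, and that $\delta\ge\sum_i|\mu_i-\lambda_{i+1}|$. Then there are $x,y$ with $x^{\mathrm T}y=1$ and $\rho(x,y)=\lambda_1+\delta$ whose deflated pair has eigenvalues $\mu_i$.*

*Proof.* Assume $K=M=\Lambda$. Put $\mu_0=0$ and

$$g(h)=\#\{i\ge0:\mu_i\le h\}-\#\{i\ge1:\lambda_i\le h\}.$$

By interlacing, $g$ takes values in $\{-1,0,1\}$ and equals $1$ on $[0,\lambda_1)$. By (2.1),

$$\int|g|=\lambda_1+\sum_{i\ge1}|\mu_i-\lambda_{i+1}|.$$

To each maximal interval $[s,t)$ on which $g=1$, assign $[b,a]=[s,t]$. To each maximal interval $[s,t)$ on which $g=-1$, assign $[b,a]=[-t,-s]$. The assigned intervals are disjoint, so they can be numbered with $b_1<a_1<\dots<b_r<a_r$.

Each interval contributes an upward unit jump of $g$ at $|b_i|$ and a downward one at $|a_i|$. By maximality, no two of these jumps cancel. Hence the $|a_i|$ and the $|b_i|$ are exactly what remains of the lists $(\lambda_1,\dots,\lambda_n)$ and $(\mu_0,\dots,\mu_{n-1})$ after common entries are cancelled.

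Strict interlacing makes all residues positive in the expansion

$$\prod_{i=1}^r\frac{z-b_i}{z-a_i}=1+\sum_{i=1}^r\frac{v_i^2}{z-a_i}.$$

Thus $\operatorname{diag}(a_i)-vv^{\mathrm T}$ has eigenvalues $b_i$, and $\|v\|_2^2=\sum_i(a_i-b_i)=\int|g|$.

Choose a diagonal sign matrix $J$ so that the $a_i$ occur on the diagonal of $J\Lambda$. Place the $v_i$ in the corresponding positions of a vector $v\in\mathbb R^n$ whose other entries vanish. Then $J\Lambda-vv^{\mathrm T}$ has singular values $\mu_0,\dots,\mu_{n-1}$. It is singular, so $v^{\mathrm T}J\Lambda^{-1}v=1$.

Take $x=\Lambda^{-1/2}v$ and $y=Jx$. Then $x^{\mathrm T}y=1$ and $\rho(x,y)=\|v\|_2^2$. Moreover,

$$T_2=\Lambda-vv^{\mathrm T}J=(J\Lambda-vv^{\mathrm T})J$$

has the required singular values. Finally, replacing $(x,y)$ by $(tx,y/t)$ leaves the deflated eigenvalues unchanged and multiplies $\rho$ by $(t^2+t^{-2})/2$. This gives every larger value of $\delta$. □

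## 3 Accumulation of errors

We first recall the situation for a symmetric positive definite matrix with eigenvalues $\theta_1\le\theta_2\le\cdots$. By the Courant–Fischer principle, the minimum of the Rayleigh quotient on the orthogonal complement of *any* $j-1$ vectors is at most $\theta_j$. A minimization with relative error $\epsilon$ therefore returns at most $\gamma\theta_j$, whatever happened in earlier steps.

In the LR problem this fails even for $K=M=I_2$. The vectors

$$x=\gamma^{1/2}e_1,\qquad y=\gamma^{-1/2}\big(e_1+\sqrt{\gamma^2-1}\,e_2\big)\tag{3.1}$$

have $\rho(x,y)=\gamma$, and their deflated pair has the eigenvalue $\gamma$. The error has been passed on to the next problem, where a new error can multiply it.

### 3.1 All deflation sequences

Given $m_1\le\dots\le m_k$ and $F\subseteq[k-1]$, form two ascending lists.

- The list $a^F$ consists of $m_1,\dots,m_{k-1}$, with $m_j$ written twice when $j\in F$, followed by infinitely many copies of $m_k$.
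- The list $b^F$ consists of $m_1,\dots,m_k$, with $m_{j+1}$ omitted when $j\in F$.

**Theorem 3.1.** *Real numbers $m_1,\dots,m_k$ and nonnegative numbers $\delta_1,\dots,\delta_k$ are the minima and errors of a deflation sequence for $\{K,M\}$ if and only if $\lambda_1=m_1\le\dots\le m_k$ and*

$$\sum_{i=1}^n(a_i^F-\lambda_i)_++\sum_{i=1}^{k-|F|}(\lambda_i-b_i^F)_+\le\sum_{j\in[k-1]\setminus F}\delta_j\qquad\text{for every }F\subseteq[k-1].\tag{3.2}$$

*Proof.* See appendix A. □

The choice $F=\emptyset$ gives $\sum_{j\le k}|m_j-\lambda_j|\le\sum_{j<k}\delta_j$. With zero errors we recover $m_j=\lambda_j$.

For $0\le t\le k-1$, write $a^{(t)}$ for the list $a^F$ with $F=\{t+1,\dots,k-1\}$:

$$a^{(t)}=(m_1,\dots,m_t,\ m_{t+1},m_{t+1},\dots,m_{k-1},m_{k-1},\ m_k,m_k,\dots).$$

**Corollary 3.1.** *The minima of an $\epsilon$-accurate sequence satisfy*

$$\sum_{i=1}^n(a_i^{(t)}-\lambda_i)_+\le\epsilon\sum_{j=1}^tm_j\qquad(0\le t\le k-1).\tag{3.3}$$

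*Conversely, suppose that $\lambda_1=m_1\le\dots\le m_k$, that $m_j\ge\lambda_j$ for all $j$, and that (3.3) holds. Then some deflation sequence has minima $m_j$ and values $\rho_j=\gamma m_j$.*

*Proof.* Necessity is immediate from (3.2).

For the converse, put $\delta_j=\epsilon m_j$. The second sum in (3.2) vanishes because $b_i^F\ge m_i\ge\lambda_i$. Among the sets of size $k-1-t$, the set $F=\{t+1,\dots,k-1\}$ maximizes every entry of $a^F$ and minimizes the right side of (3.2). So (3.3) implies (3.2). □

### 3.2 Trace minimization by deflation

Put

$$w_j=\gamma^{-\lceil\log_2j\rceil},\qquad W_r=w_1+\dots+w_r,\qquad W_0=0 .$$

We have $\gamma w_1=\epsilon+w_1$, and $\gamma w_j=w_{\lceil j/2\rceil}$ for $j\ge2$. Summation gives

$$\gamma W_r=\epsilon+W_{\lceil r/2\rceil}+W_{\lfloor r/2\rfloor}\qquad(r\ge1).\tag{3.4}$$

Replacing $r$ by $2r$, we obtain

$$\epsilon+(1-\epsilon)W_r=\gamma(W_{2r}-W_r)>0\qquad(r\ge1).\tag{3.5}$$

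The constant in (1.4) is therefore

$$C_k=C_k(\epsilon)=\frac{W_k}{W_{2k}-W_k}=\frac{1+\epsilon}{1-\epsilon+\epsilon/W_k}.\tag{3.6}$$

**Theorem 3.2.** *Every $\epsilon$-accurate sequence of length $k$ satisfies $\sum_{j\le k}\rho_j\le C_k\sum_{i\le k}\lambda_i$. For every $k$ and $\epsilon>0$, equality occurs for a pair $K=M$ of order $k$. When $k$ is a power of two, one can take $K=M=I_k$. For fixed $\epsilon$ and $k\to\infty$,*

$$C_k=\begin{cases}\dfrac{1+\epsilon}{1-\epsilon}-o(1),&\epsilon<1,\\[2mm] \log_2k+O(1),&\epsilon=1,\\[1mm] \Theta\big(k^{\log_2(1+\epsilon)-1}\big),&\epsilon>1.\end{cases}$$

*Proof.* For any ascending list $m_1,\dots,m_k$, let $G_r$ be the sum of its last $r$ entries. Put

$$S=G_k,\qquad L=\sum_{i=1}^k\lambda_i,\qquad c=\frac{L-(1-\epsilon)S}{\epsilon}.$$

For $1\le r\le k$ and $t=k-r$, the first $k$ entries of $a^{(t)}$ add up to $S+G_r-G_{\lceil r/2\rceil}-G_{\lfloor r/2\rfloor}$. Hence

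$$\epsilon\sum_{j=1}^tm_j-\sum_{i=1}^k(a_i^{(t)}-\lambda_i)=\epsilon c+G_{\lceil r/2\rceil}+G_{\lfloor r/2\rfloor}-\gamma G_r.\tag{3.7}$$

For an $\epsilon$-accurate sequence this quantity is nonnegative, by (3.3). The case $r=1$ gives $G_1\le c$. Induction with (3.4) then gives

$$G_r\le cW_r\qquad(1\le r\le k).\tag{3.8}$$

For $r=k$ this says $\epsilon S\le(L-(1-\epsilon)S)W_k$. By (3.5) it is equivalent to $\gamma S\le C_kL$. The bound follows because $\sum_j\rho_j\le\gamma S$.

For equality, take $n=k$ and $K=M=\Lambda$, with

$$m_j=w_{k+1-j},\qquad\lambda_i=m_{\lceil i/2\rceil}=\gamma w_{2k+1-i}.\tag{3.9}$$

Then $G_r=W_r$, and $c=1$ by (3.5). So (3.7) vanishes for every $r$. Also $m_1=\lambda_1$, $m_i\ge\lambda_i$, and $a_i^{(t)}\ge a_i^{(0)}=\lambda_i$ for $i\le k$. Thus every inequality in (3.3) is an equality. Corollary 3.1 supplies a sequence with $\sum_j\rho_j=\gamma W_k=C_kL$. If $k$ is a power of two, all the $\lambda_i$ are equal and can be scaled to $1$.

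It remains to estimate $C_k$. We have $W_{2^p}=1+\frac12\sum_{i=1}^p(2/\gamma)^i$. For $\epsilon\le1$, the assertions follow from this formula, (3.6), and the monotonicity of $W_k$. For $\epsilon>1$, the $W_k$ are bounded, while $W_{2k}-W_k=\Theta(k^{1-\log_2\gamma})$. □

**Remark 3.1.** The extremal examples do not depend on poor scaling. Call $(x,y)$ *balanced* if $x^{\mathrm T}Kx=y^{\mathrm T}My$. Balancing an unbalanced pair by $(tx,y/t)$ reduces its error and changes no $m_j$. In example (3.9), inequality (3.2) with $F=\emptyset$ is an equality, so the first $k-1$ pairs are already balanced. After one large eigenvalue is adjoined, the construction in Lemma 2.2 lets the last pair be balanced too. ◇

**Remark 3.2.** Blocks of fixed size do not improve the limit. Suppose that each step computes a block whose half-trace in (1.2) is at most $\gamma s_j$, where $s_j$ is the minimum for the current deflated pair. Let $L_j$ be the sum of the smallest eigenvalues after step $j$, as many as there are columns still to compute.

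By (2.3), $L_j\le L_{j-1}-s_j+\epsilon s_j$. For $\epsilon<1$, summation bounds the total computed half-trace by $\frac{1+\epsilon}{1-\epsilon}L_0$. On the other hand, the direct sum of $b$ copies of (3.9) attains the ratio $C_k$ with $k$ blocks of size $b$. ◇

The limit $(1+\epsilon)/(1-\epsilon)$ equals $\sum_{p\ge1}2^{-p}\gamma^p$. The next theorem explains this series. In the worst case, a fraction $2^{-p}$ of the eigenvalues is multiplied by $\gamma$ exactly $p$ times.

**Theorem 3.3.** *Let $f:(0,\infty)\to\mathbb R$ be concave and nondecreasing. Every $\epsilon$-accurate sequence satisfies*

$$\frac1k\sum_{j=1}^kf(\rho_j)\le\frac1k\sum_{i=1}^k\sum_{p=1}^\infty2^{-p}f(\gamma^p\lambda_i),\tag{3.10}$$

*where the right side may be $+\infty$. For every pair $\{K,M\}$, the direct sums of $2^N$ copies have $\epsilon$-accurate sequences of full length for which the left side tends to the right side as $N\to\infty$. These sequences do not depend on $f$.*

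*Proof.* See appendix A. □

For example, $f=\log$ gives $\prod_{j\le k}\rho_j\le(1+\epsilon)^{2k}\prod_{i\le k}\lambda_i$ for all $\epsilon>0$. The constant $2$ in the exponent cannot be decreased.

### 3.3 Individual eigenvalues

**Theorem 3.4.** *Let $0<\epsilon\le1$ and fix $\{K,M\}$. Let $h_k$ be the largest $h$ such that*

$$\sum_{i=2k-1-t}^n(h-\lambda_i)_+\le\epsilon\sum_{j=1}^t\lambda_j\qquad(0\le t\le k-1).\tag{3.11}$$

*The maximum of $\rho_k$ over all $\epsilon$-accurate sequences is $\gamma h_k$. It is attained by a sequence with $m_j=\lambda_j$ for all $j<k$.*

*Proof.* We have $a_i^{(t)}=m_i$ for $i\le t$, and $a_i^{(t)}=m_k$ for $i\ge2k-1-t$. Since $\epsilon\le1$, (3.3) gives

$$\sum_{j\le t}(m_j-\lambda_j)_++\sum_{i=2k-1-t}^n(m_k-\lambda_i)_+\le\epsilon\sum_{j\le t}\lambda_j+\sum_{j\le t}(m_j-\lambda_j)_+ .$$

Hence $m_k\le h_k$.

Conversely, $h=\lambda_k$ satisfies (3.11), so $h_k\ge\lambda_k$. Choose $m_j=\lambda_j$ for $j<k$ and $m_k=h_k$. Then $a_i^{(t)}\le\lambda_i$ for $i<2k-1-t$, so (3.3) reduces to (3.11). Apply Corollary 3.1. □

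**Remark 3.3.** Let $\lambda_i=i$, $n\ge2k$, and $\epsilon\le1$. Then

$$(1+\sqrt\epsilon)(k-1)\le h_k\le(1+\sqrt\epsilon)k .$$

To see this, note that $t=0$ forces $h\le2k-1$. For such $h$, the left side of (3.11) lies between $u_+^2/2$ and $(u+1)_+^2/2$, where $u=h-(2k-1-t)$. The right side is $\epsilon t(t+1)/2$. The case $t=k-1$ gives the upper bound. For $h=(1+\sqrt\epsilon)(k-1)$ we have $u+1\le\sqrt\epsilon\,t$ for every $t$, which gives the lower bound.

Thus half of the prescribed digits can be lost. With $\epsilon=10^{-4}$, the first thousand eigenvalues can all be found to relative accuracy $\epsilon$, and yet $m_{1001}\ge1010$. Nine eigenvalues are then missed, even if all later steps are exact. ◇

For a bound independent of the spectrum, define

$$B_k=\begin{cases}1+(k-1)\epsilon,&\epsilon\le1,\\[1mm] \dfrac{\lfloor k/2\rfloor+\epsilon\lceil k/2\rceil}{\epsilon+(1-\epsilon)W_{\lfloor k/2\rfloor}},&\epsilon>1.\end{cases}$$

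For fixed $\epsilon>1$, (3.5) shows that $B_k=\Theta(k^{\log_2\gamma})$, with $B_k=k^{\log_2\gamma}$ when $k$ is a power of two.

**Theorem 3.5.** *Every $\epsilon$-accurate sequence satisfies $m_k\le B_k\lambda_k$ and $\rho_k\le\gamma B_k\lambda_k$. For every $k$ and $\epsilon>0$, both bounds are attained with $K=M=I_k$.*

*Proof.* For $\epsilon\le1$, use Theorem 3.4. The inequality with $t=k-1$ gives the bound, and it is the only nontrivial inequality when $n=k$.

Let $\epsilon>1$ and $k\ge2$; the case $k=1$ is trivial. Scale so that $\lambda_k=1$, and put $p=\lceil k/2\rceil$ and $q=\lfloor k/2\rfloor$. We use the notation of the proof of Theorem 3.2.

By (2.2), $m_j\le\lambda_{2j-1}\le1$ for $j\le p$. Thus (3.8) gives $S\le p+cW_q$, and

$$\epsilon c=L+(\epsilon-1)S\le q+\epsilon p+(\epsilon-1)cW_q .$$

By (3.5), $c\le B_k$. Since $m_k=G_1\le c$, the bounds follow.

For $K=M=I_k$, choose $m_j=1$ for $j\le p$ and $m_j=B_kw_{k+1-j}$ for $j>p$. This list is ascending, because (3.5) gives

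$$B_k\ge\frac{q}{W_{2q}-W_q}\ge\frac1{w_q}.$$

Its parameter $c$ equals $B_k$. Hence (3.7) vanishes for $1\le r\le q$, by (3.4). It also vanishes for $r=k$, since $a_i^{(0)}=1$ for $i\le k$.

The function $r\mapsto G_{\lceil r/2\rceil}+G_{\lfloor r/2\rfloor}$ has nonincreasing increments, and $G_r$ is affine for $q\le r\le k$. So (3.7) is concave in that range, and it is therefore nonnegative there. All $a_i^{(t)}$ are at least $1$, so (3.3) holds and Corollary 3.1 applies. □

### 3.4 A final projection

One may replace the values $\rho_j$ by the eigenvalues $\nu_j$ of the projected pair $\{X_k^{\mathrm T}KX_k,\,Y_k^{\mathrm T}MY_k\}$. By (1.2), this never increases their sum. Define

$$\widetilde C_k=\sup\frac{\nu_1+\dots+\nu_k}{\lambda_1+\dots+\lambda_k},$$

where the supremum is over all pairs of all orders $n\ge k$ and all their $\epsilon$-accurate sequences of length $k$.

**Theorem 3.6.** *We have*

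$$\frac{k-2+(2+\epsilon)B_k}{k}\le\widetilde C_k\le C_k.\tag{3.12}$$

*Moreover:*

1. *For fixed $k$ and $\epsilon\to0$, both $\widetilde C_k$ and $C_k$ equal $1+(2-1/k)\epsilon+O(\epsilon^2)$.*
2. *For fixed $\epsilon>1$, $\widetilde C_k=\Theta(k^{\log_2(1+\epsilon)-1})$.*
3. *The sequence $\widetilde C_k$ is bounded if and only if $\epsilon<1$.*

*Proof.* See appendix A. □

**Remark 3.4.** One exact linear solve per step removes the loss. After each step, replace $x_j$ by the minimizer of $\rho(\cdot,y_j)$ over $\mathbb R^n$ and renormalize. By the Cauchy–Schwarz inequality, this minimizer is a multiple of $K^{-1}y_j$. It is admissible, because $y_i^{\mathrm T}K^{-1}y_j$ is a multiple of $x_i^{\mathrm T}y_j=0$ for $i<j$.

Every deflated pair now satisfies $K\operatorname{span}(X_c)=\operatorname{span}(Y_c)$. Under this condition ordinary Cauchy interlacing holds [1, Theorem 3.5]. Hence $m_j\le\lambda_j$ and $\rho_j\le\gamma\lambda_j$. ◇

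## 4 Concluding remarks

Theorem 3.1 extends deflation by one eigenvector at a time to arbitrary biorthogonal vectors. Since its conditions are also sufficient, no further relation among the eigenvalues, minima and errors is valid. The resulting sharp constants show a difference from the symmetric problem that is present even when $K=M=I$.

These are worst-case statements about the information carried by the values of $\rho$. They assume exact biorthogonality, and they do not assert that a particular solver produces the extremal vectors. We have not treated stopping tests based on residuals, or a singular $K$ or $M$. The exact value of $\widetilde C_k$ for $k\ge3$ is also left open.

## A Proofs of Theorems 3.1, 3.3 and 3.6

***Proof of Theorem 3.1.*** The condition $\lambda_1=m_1\le\dots\le m_k$ is necessary by (1.3), so we assume it throughout. For $h\ge0$, let

$$D(h)=\#\{i:\lambda_i\le h\},\qquad\tau(h)=\#\{j\le k:m_j\le h\}.$$

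These functions vanish on the same set. Define a demand $d(h)$, a set $A(h)\subseteq[k-1]$, and a sign $\sigma(h)$ as follows.

| Case | $d$ | $A$ | $\sigma$ |
|---|---|---|---|
| $D>\tau$ and $\tau<k$ | $D-\tau$ | $[\tau]$ | $+1$ |
| $D<\tau$ | $\tau-D$ | $[\tau-1]$ | $-1$ |
| otherwise | $0$ | $\emptyset$ | $0$ |

The number of entries of $a^F$ not exceeding $h$ is $\tau+|F\cap[\tau]|$ if $\tau<k$, and is infinite if $\tau=k$. For $b^F$ the number is $\tau-|F\cap[\tau-1]|$. By (2.1), inequality (3.2) is therefore the same as

$$\int_0^\infty\big(d(h)-|F\cap A(h)|\big)_+\,dh\le\sum_{j\in[k-1]\setminus F}\delta_j.\tag{A.1}$$

*Necessity.* For $0\le j\le k-1$, let $D_j(h)$ count the eigenvalues not exceeding $h$ after $j$ deflation steps. Then $D_0=D$, and $D_j(h)\ge1$ exactly when $j<\tau(h)$. Put

$$s_j=(D_{j-1}-1)_+-D_j\qquad(1\le j\le k-1).$$

Apply Lemma 2.1 with $\ell=1$ to step $j$. Inequality (2.2) gives $D_{j-1}-2\le D_j\le D_{j-1}$, so $|s_j|\le1$. Inequality (2.3), together with (2.1), gives $\int|s_j|\le\delta_j$.

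In the first case of the table,

$$\sum_{j\in A}s_j=D-\tau-D_\tau=d .$$

In the second case,

$$\sum_{j\in A}s_j=D-(\tau-1)-D_{\tau-1}\le-d .$$

So in all cases $\sum_{j\notin F}|s_j|\ge(d-|F\cap A|)_+$. Integration gives (A.1).

*Sufficiency.* We first distribute the demands among the steps. The method comes from preemptive scheduling: a network flow [5], followed by McNaughton's wrap-around rule [9].

Partition the bounded set $\{h:d(h)>0\}$ into finitely many half-open intervals $I_\alpha$ on which $D$ and $\tau$ are constant. Write $l_\alpha$, $d_\alpha$ and $A_\alpha$ for their lengths, demands and sets. Form a network with the following arcs:

- from the source to each $\alpha$, of capacity $l_\alpha d_\alpha$;
- from $\alpha$ to each $j\in A_\alpha$, of capacity $l_\alpha$;
- from each $j\in[k-1]$ to the sink, of capacity $\delta_j$.

Consider the cuts for which $F$ is the set of vertices $j$ on the sink side. Their least capacity is

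$$\sum_{j\notin F}\delta_j+\sum_\alpha l_\alpha\min\{d_\alpha,|F\cap A_\alpha|\}.$$

By (A.1), this is at least $\sum_\alpha l_\alpha d_\alpha$. The max-flow min-cut theorem gives numbers $z_{\alpha j}\in[0,l_\alpha]$, zero for $j\notin A_\alpha$, such that

$$\sum_jz_{\alpha j}=l_\alpha d_\alpha,\qquad\sum_\alpha z_{\alpha j}\le\delta_j .$$

Regard $I_\alpha$ as a circle, and lay half-open arcs $E_{\alpha j}$ of lengths $z_{\alpha j}$ around it, end to end. No arc overlaps itself, and every point is covered exactly $d_\alpha$ times. Set $s_j=\sigma$ on $\bigcup_\alpha E_{\alpha j}$ and $s_j=0$ elsewhere. Then $\int|s_j|\le\delta_j$. At each $h$, exactly $d(h)$ of the $s_j(h)$ are nonzero, and their indices lie in $A(h)$.

Define $P_0=D$ and $P_j=(P_{j-1}-1)_+-s_j$. We claim that

$$P_j\ge1\quad(j<\tau),\qquad P_j=0\quad(\tau\le j\le k-1).\tag{A.2}$$

This is clear when $\tau=0$. For $\tau\ge1$, consider the nonincreasing sequence $Q_j=D-j-\sum_{i\le j}s_i$.

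- In the first case of the table, $Q_\tau=0$ and $Q_{\tau-1}=1+s_\tau\ge1$. Also $s_j=0$ for $j>\tau$.
- In the second case, $Q_{\tau-1}=1$, and $s_j=0$ for $j\ge\tau$.
- In the third case, all $s_j$ vanish and $Q_{\tau-1}\ge1$, with equality if $\tau<k$.

In each case $P_j=Q_j$ for $j<\tau$, and (A.2) follows. Consequently,

$$P_{j-1}-2\le P_j\le P_{j-1}.\tag{A.3}$$

Also, $P_j(h)=n-j$ for large $h$.

The $P_j$ need not be monotone in $h$, so we rearrange them. Let $\mu_i^{(j)}$ be the Lebesgue measure of $\{h\ge0:P_j(h)<i\}$, for $1\le i\le n-j$. These numbers are finite and ascending in $i$. We have $\mu_i^{(0)}=\lambda_i$, and (A.2) gives $\mu_1^{(j)}=m_{j+1}$. By (A.3),

$$\mu_i^{(j-1)}\le\mu_i^{(j)}\le\mu_{i+2}^{(j-1)},$$

where an entry beyond the end of a list is $\infty$.

At a given $h$, the conditions $P_j<i$ and $(P_{j-1}-1)_+<i$ differ for exactly $|s_j(h)|$ positive integers $i$. Therefore

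$$\sum_{i=1}^{n-j}\big|\mu_i^{(j)}-\mu_{i+1}^{(j-1)}\big|\le\int|s_j|\le\delta_j .$$

Apply Lemma 2.2 successively for $j=1,\dots,k-1$. It produces pairs with errors $\delta_j$ and deflated eigenvalues $\mu_i^{(j)}$. For the last step, take a minimizer and rescale it by $(tx,y/t)$ until its error is $\delta_k$. □

***Proof of Theorem 3.3.*** Write $S(r)=\sum_{j\le r}m_j$ and $L(r)=\sum_{i\le r}\lambda_i$. We claim that

$$S\big(\lceil\tfrac{r+t}2\rceil\big)+S\big(\lfloor\tfrac{r+t}2\rfloor\big)\le L(r)+\gamma S(t)\qquad(0\le r,t\le k).\tag{A.4}$$

For $t<r$, keep the first $r$ terms on the left of (3.3) and drop the positive parts. This gives (A.4). In particular, the choice $t=r-1$ shows that $S(r)\le L(r)+\epsilon S(r)$, which also holds for $r=0$.

For $t\ge r$, convexity of $S$ bounds the left side of (A.4) by $S(r)+S(t)$. By the preceding inequality, this is at most $L(r)+\gamma S(t)$. The claim follows.

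Given $h>0$, let $r=\#\{i\le k:\lambda_i<h\}$ and $t=\#\{j:\gamma m_j<h\}$. With all sums running from $1$ to $k$, (A.4) gives

$$2\sum_j(h-m_j)_+\ge(r+t)h-L(r)-\gamma S(t)=\sum_i(h-\lambda_i)_++\sum_j(h-\gamma m_j)_+ .$$

On a finite set, a concave nondecreasing function agrees with a constant minus a nonnegative combination of functions $u\mapsto(h-u)_+$. Hence

$$2\sum_jf(m_j)\le\sum_if(\lambda_i)+\sum_jf(\gamma m_j).$$

Apply this to $u\mapsto f(\gamma^pu)$ for $p=1,\dots,N$. We obtain

$$\sum_jf(\gamma m_j)\le\sum_{p=1}^N2^{-p}\sum_if(\gamma^p\lambda_i)+2^{-N}\sum_jf(\gamma^{N+1}m_j).$$

If $f$ is bounded above, the last term tends to zero. In general, apply the result to $\min\{f,f(\gamma m_k)\}$, which has the same left side and does not exceed $f$. Since $\rho_j\le\gamma m_j$, this proves (3.10).

For sharpness, the direct sum of $2^N$ copies of $\{K,M\}$ can be transformed into the direct sum of the pairs $\{\lambda_iI_{2^N},\lambda_iI_{2^N}\}$. In the $i$th summand, use the sequence from (3.9), suitably scaled. Its values are $\gamma^p\lambda_i$ with multiplicity $2^{N-p}$ for $1\le p\le N$, and $\gamma^{N+1}\lambda_i$ once.

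Merge these sequences in ascending order of their minima, keeping the order within each. Every deflated pair is then a direct sum, and its smallest eigenvalue is the next minimum in the merged list. So the merged sequence is $\epsilon$-accurate. For this sequence, the left side of (3.10) is

$$\frac1n\sum_{i=1}^n\sum_{p=1}^\infty2^{-p}f\big(\gamma^{\min\{p,N+1\}}\lambda_i\big).$$

It tends to the right side by monotone convergence. □

***Proof of Theorem 3.6.*** The upper bound in (3.12) follows from $\sum_j\nu_j\le\sum_j\rho_j$ and Theorem 3.2.

For the lower bound, the case $k=1$ is (3.1). For $k\ge2$, take the first $k-1$ pairs of the extremal sequence for $\{I_k,I_k\}$ in Theorem 3.5. Their deflated pair has the single eigenvalue $B_k$. By (2.3), the eigenvalues of their projected pair add up to at least $(k-1)+(B_k-1)$.

Now enlarge the problem to $K=M=I_k\oplus B_kI_2$. The minima $m_1,\dots,m_k$ are unchanged. Choose the $k$th pair as in (3.1), supported on the last two coordinates. Its value is $\gamma B_k$, so the sequence is $\epsilon$-accurate. The projected pair is block diagonal, and its new eigenvalue is $\gamma B_k$. Since $\sum_{i\le k}\lambda_i=k$, this proves (3.12).

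Items 1 and 2 follow from (3.12), (3.6), and the formulas for $B_k$. So does item 3 when $\epsilon\ne1$. It remains to prove unboundedness for $\epsilon=1$.

Fix $0<\eta<1$, and choose $\epsilon_0>0$ with $(1+\eta)(1+\epsilon_0)<2$. Take the extremal example of order $k$ for $C_k(\epsilon_0)$, with minima $m_j$ and eigenvalue sum $L$. Change coordinates so that $x_j=y_j=e_j$, and call the resulting pair $\{K_0,M_0\}$. Then

$$\tfrac12(K_0+M_0)_{jj}=(1+\epsilon_0)m_j,\qquad\tfrac12\operatorname{trace}(K_0+M_0)=C_k(\epsilon_0)L .$$

For $t>0$, define positive definite matrices $K_t$ and $M_t$ of order $2k$ by

$$x^{\mathrm T}K_tx=x'^{\mathrm T}K_0x'+\eta\,\xi^{\mathrm T}M_0\xi,\qquad y^{\mathrm T}M_ty=y'^{\mathrm T}M_0y'+\eta\,\zeta^{\mathrm T}K_0\zeta .$$

Here $x=(x',x'')$ and $y=(y',y'')$ are split into halves, $\xi=x'+tx''$, and $\zeta=y'+ty''$. The sequence $x_j=y_j=e_j$ $(j\le k)$ has values $(1+\eta)(1+\epsilon_0)m_j$, which are less than $2m_j$.

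The reciprocals of the eigenvalues of any pair $\{K,M\}$ are the singular values of $K^{-1/2}M^{-1/2}$. This is the matrix of the form $x^{\mathrm T}y$ in bases orthonormal for $K$ and $M$. In the variables $(x',\xi)$ and $(y',\zeta)$, our two quadratic forms do not depend on $t$, while

$$x^{\mathrm T}y=x'^{\mathrm T}y'+t^{-2}(\xi-x')^{\mathrm T}(\zeta-y')\longrightarrow x'^{\mathrm T}y'\qquad(t\to\infty).$$

The constraints at step $j$ only require the first $j-1$ entries of $x'$ and $y'$ to vanish. By continuity of singular values, the minima of the new sequence tend to $m_j$. Likewise, the sum of the $k$ smallest eigenvalues of $\{K_t,M_t\}$ tends to $L$. In particular, the new sequence is $1$-accurate for large $t$.

Its projected pair is $\{K_0+\eta M_0,\ \eta K_0+M_0\}$. By (1.2), the eigenvalue sum is a minimum of linear functions of the pair, and is therefore superadditive. Splitting the pair into $\{K_0,\eta K_0\}$ and $\{\eta M_0,M_0\}$ gives

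$$\sum_j\nu_j\ge\sqrt\eta\,\operatorname{trace}(K_0+M_0)=2\sqrt\eta\,C_k(\epsilon_0)L .$$

Thus $\widetilde C_k\ge2\sqrt\eta\,C_k(\epsilon_0)$ when $\epsilon=1$. Let $k\to\infty$, and then let $1+\epsilon_0$ increase to $2/(1+\eta)$. Theorem 3.2 gives $\sup_k\widetilde C_k\ge2/\sqrt\eta$. Since $\eta$ can be arbitrarily small, the supremum is infinite. □

## References

[1] Z. Bai and R.-C. Li. Minimization principles for the linear response eigenvalue problem I: Theory. *SIAM J. Matrix Anal. Appl.*, 33(4):1075–1100, 2012.

[2] R. Bhatia. *Matrix Analysis.* Springer, New York, 1997.

[3] R. Bhatia and T. Jain. On symplectic eigenvalues of positive definite matrices. *J. Math. Phys.*, 56:112201, 2015.

[4] J. Eisert, T. Tyc, T. Rudolph, and B. C. Sanders. Gaussian quantum marginal problem. *Comm. Math. Phys.*, 280:263–280, 2008.

[5] W. A. Horn. Some simple scheduling algorithms. *Naval Res. Logist. Quart.*, 21:177–185, 1974.

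[6] A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia, and K. Tian. Black-box $k$-to-1-PCA reductions: Theory and applications. In *Conference on Learning Theory*, 2024. arXiv:2403.03905.

[7] Y. Li, Z. Wang, and Y. Zhang. A bi-orthogonal structure-preserving eigensolver for large-scale linear response eigenvalue problem. arXiv:2506.08355, 2025.

[8] C.-P. Lin, D. Lu, and Z. Bai. Backward stability of explicit external deflation for the symmetric eigenvalue problem. arXiv:2105.01298, 2021.

[9] R. McNaughton. Scheduling with deadlines and loss functions. *Management Sci.*, 6:1–12, 1959.

[10] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 11:50–59, 1960.

[11] Z. Teng and H.-X. Zhong. Rayleigh–Ritz majorization error bounds for the linear response eigenvalue problem. *Open Math.*, 17, 2019. doi:10.1515/math-2019-0052.

[12] R. C. Thompson. The behavior of eigenvalues and singular values under perturbations of restricted rank. *Linear Algebra Appl.*, 13:69–78, 1976.

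[13] D. J. Thouless. Vibrational states of nuclei in the random phase approximation. *Nuclear Physics*, 22(1):78–95, 1961.

[14] E. V. Tsiper. A classical mechanics technique for quantum linear response. *J. Phys. B*, 34(12):L401–L407, 2001.

[15] L.-H. Zhang, J. Xue, and R.-C. Li. Rayleigh–Ritz approximation for the linear response eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 35(2):765–782, 2014.
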